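# Risk Scores of Empirical Z-estimators and their Fast Convergence for Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Z-estimator sets the empirical risk score to zero. Uniform convergence bounds its expected risk score by about $\sqrt{D/n}$, for $D$ parameters and $n$ samples. We improve this to $1/\sqrt n+D/n$, up to logarithmic factors, for convex Lipschitz losses of a linear predictor. No curvature of the loss or of the risk is needed. The scales of the problem enter through the logarithm of one ratio, which for even differentiable regression losses depends only on the loss and on $n$. Both terms are necessary, and uniform convergence cannot give this rate.

## 1 MOTIVATION

The risk score, that is, the gradient of the risk, measures how far a parameter is from solving its estimating equations. It remains meaningful when the model is misspecified or the responses have no moments. Pelckmans, De Brabanter, Suykens and De Moor [14] used it to analyse empirical Z-estimators for Lipschitz losses of a linear predictor. Their main theorem establishes consistency. Its finite sample content is their Lemma 1, which bounds the expected score at an empirical root by $O(\sqrt{D\ln n/n})$. The proof counts level sets of the score as half-spaces, which is justified when the loss is convex.

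Later general bounds have the same order up to logarithms. Ruan [15] treats subdifferentials of convex-composite losses, and Duchi [7] treats quantile regression. Areces, Duchi and Sommers [1] obtain $\sqrt{D/n}$ for a randomly tilted estimator and a larger class of convex losses. The faster published rates known to us need more structure. The dimension-free bounds of [8] grow polynomially with the smoothness of the loss and the norm of the parameter. Chen, Fu, Tu and Zhang [6] expand the estimator with a remainder of about $(D/n)^{3/4}$, assuming a smooth conditional density and a positive definite Hessian. For the quantile loss, the order $D/n$ appears in the coverage bias [2] and in guarantees averaged over the sample [9].

This paper has three results. The first is that, with probability at least $1-\alpha$, every empirical Z-estimator for a convex $L$-Lipschitz loss satisfies

$$|r(\hat\theta_n)|_\infty\le CLB\left(\sqrt{\frac{\ln(n/\alpha)}{n}}+\frac{D\Lambda^5\ln(n/\alpha)}{n}\right),\qquad \Lambda=\ln\frac{nR}{\delta}. \tag{1}$$

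Here $B$ bounds the covariates, and $\delta$ is a scale below which the score barely varies on average. The number $R$ bounds either the fitted values or the interval over which the score passes from near $-L$ to near $L$. The loss may have flat pieces and kinks in any arrangement. Secondly, the same rate holds in the Euclidean norm, up to a further logarithm. Thirdly, neither term can be removed, and (1) fails for approximate roots.

The proof combines several known ideas. Quantization of the score is taken from [14]. Our concentration inequality extends the orientation of one-inclusion graphs [10] by a change of measure reminiscent of those for stopping sets [17]. The orientation is built by annealing [11] with random linear perturbations of the objective [5, 1]. As in [4], the noise is shaped by a covariance that only has to be stable. These perturbations occur in the proof alone, and the estimator is not modified.

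Section 2 proves the upper bounds and Section 3 the lower bounds. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$, and assume $n\ge3$. Probability spaces are complete, so that events quantifying over parameters are measurable.

## 2 RISK SCORES

### 2.1 Empirical Z-estimators

Let $Z,Z_1,\dots,Z_n$ be iid, with covariate vectors $X,X_1,\dots,X_n\in\mathbb R^D$. Let $\ell(t;z)$ be measurable, and convex and $L$-Lipschitz in $t\in\mathbb R$. Write $\partial\ell(t;z)$ for its subdifferential and $\psi(t;z)$ for its right derivative.

**Definition 1 (Risk Scores and Empirical Z-estimators)** *The expected risk score is $r(\theta)=E[\psi(\theta^TX;Z)X]$. A vector $\hat\theta_n$ is an empirical Z-estimator, with multipliers $\hat\psi_i\in\partial\ell(\hat\theta_n^TX_i;Z_i)$, if $\sum_{i=1}^n\hat\psi_iX_i=0$.*

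These are exactly the unconstrained empirical risk minimizers. They need not be unique. For a differentiable loss the definition agrees with that of [14].

**Definition 2 (Resolution and Range)** *Let $0<\delta\le R$ and $\Lambda=\ln(nR/\delta)$. We call $\delta$ a resolution if*

$$E\big[\psi(\theta^TX+\delta;Z)-\psi(\theta^TX-\delta;Z)\big]\le L/n\qquad\forall\theta\in\mathbb R^D. \tag{2}$$

*We call $R$ a range for $\Theta\subset\mathbb R^D$ in either of two cases:*

*(a) $|\theta^TX|\le R$ almost surely, for each $\theta\in\Theta$;*

*(b) $\Theta=\mathbb R^D$, and every $z$ has a point $t_z$ with $\psi(t_z;z)\le-(1-\frac1n)L$ and $\psi(t_z+R;z)\ge(1-\frac1n)L$.*

Consider an even differentiable regression loss $\ell(t-y)$ with $L=\sup\ell'$. Then (2) and (b) hold with $\delta$ and $R$ independent of the distribution. If $\ell'$ is Hölder continuous and approaches $L$ at a polynomial rate or faster, then $\Lambda=O(\ln n)$. For example, the loss $\sqrt{e^2+a}$ of [14] admits $\delta=\sqrt a/(2n)$ and $R=2\sqrt{an}$, so $\Lambda=\ln(4n^{5/2})$ for every $a>0$.

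For an arbitrary convex Lipschitz regression loss, (2) holds with any $\delta\le1/(4pn)$ when $Y$ has a conditional density bounded by $p$. Case (a) also allows one-sided losses, such as those attached to censored responses.

Until Section 2.4 we take $L=1$ and fix points $z_1,\dots,z_N$, with $N\ge2$, and weights $f_1,\dots,f_N\in[-1,1]$. Write $x_k$, $\ell_k$ and $\psi_k$ for the covariate, loss and right derivative at $z_k$. For $S\subset\{1,\dots,N\}$, put $\sigma_k^S=1$ if $k\in S$ and $\sigma_k^S=-1$ otherwise.

**Lemma 1 (Quantization)** *Let $S$ be a uniformly random subset and $v>0$. With probability at least $1-2e^{-v}$, all vectors of the form $d_k=(\psi_k(x_k^T\theta+h)-\psi_k(x_k^T\theta'+h'))_+$ satisfy*

$$\sum_{k=1}^Nd_k\le4\sum_{k\in S}d_k+C(D\ln N+v), \tag{3}$$

*and all $\theta$ satisfy*

$$\sum_{k=1}^N\sigma_k^Sf_k\psi_k(x_k^T\theta)\le C\sqrt{N(D\ln N+v)}. \tag{4}$$

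Proof: Round each $\psi_k$ down to a multiple of $1/N$. This changes each sum by at most one. The rounded vector $(\psi_k(x_k^T\theta+h))_k$ is determined by the membership of $(\theta,h)$ in at most $N(2N+1)$ closed half-spaces. It therefore takes at most $N^{CD}$ values [16].

For $0\le d\le2$ we have $(1+e^{-d/2})/2\le e^{-d/8}$. Hence each fixed vector satisfies $E\exp(\frac18\sum_kd_k-\frac12\sum_{k\in S}d_k)\le1$. Markov's inequality and a union bound give (3). Hoeffding's inequality and a union bound give (4). ■

Inequality (4) gives the rate of [14]. To improve it, we must use how the estimator depends on $S$.

### 2.2 Conflicts and Orientations

**Definition 3 (Conflicts and Orientations)** *Let $\mathcal A$ be a family of subsets, each with a vector $w^S\in[-1,1]^N$. A conflict consists of distinct $S,S'\in\mathcal A$ and thresholds $\tau_j$, $j\in S\triangle S'$, such that*

$$\sigma_j^S(w_j^S-\tau_j)>0\quad\text{and}\quad\sigma_j^{S'}(w_j^{S'}-\tau_j)>0\qquad\forall j\in S\triangle S'.$$

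*An orientation of cost $K$ is a collection of measurable functions $\pi_k^S:[-1,1]\to[0,\infty)$ such that $\sum_k\int\pi_k^S\le K$ for every $S\in\mathcal A$, and every conflict satisfies*

$$\sum_{j\in S\triangle S'}\big(\pi_j^S(\tau_j)+\pi_j^{S'}(\tau_j)\big)\ge1. \tag{5}$$

**Lemma 2 (Concentration from an Orientation)** *Suppose there is an orientation of cost $K\ge1$. If $v>0$ and $\sum_k\sigma_k^Sw_k^S\ge2\sqrt{Nv}+8Kv$ for all $S\in\mathcal A$, then $2^{-N}|\mathcal A|\le2e^{-v}$.*

Proof: Put $\lambda=\sqrt{v/N}\wedge\frac1{8K}$. Form a random set $I$ by including each index independently with probability $\lambda$. Give each $k\in I$ an independent threshold $\tau_k$, uniform on $[-1,1]$. Say that $S$ *agrees* if $\sigma_k^S(w_k^S-\tau_k)>0$ for all $k\in I$. Say that it is *selected* if it agrees and $\sum_{k\in I}\pi_k^S(\tau_k)<1/2$.

Two distinct selected sets that coincide outside $I$ would form a conflict violating (5). So at most $2^{N-|I|}$ sets are selected, and

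$$\sum_{S\in\mathcal A}E\big[2^{|I|}\,\mathbf 1(S\text{ is selected})\big]\le2^N. \tag{6}$$

Fix $S\in\mathcal A$. Independence and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ give

$$E\big[2^{|I|}\,\mathbf 1(S\text{ agrees})\big]=\prod_k(1+\lambda\sigma_k^Sw_k^S)\ge e^{\lambda(2\sqrt{Nv}+8Kv)-\lambda^2N}\ge e^v.$$

Reweight the law of $(I,\tau)$ by $2^{|I|}\mathbf 1(S\text{ agrees})$ and normalize. The result is a product law, under which the event $\{k\in I,\ \tau_k\in d\tau\}$ has probability at most $2\lambda\,d\tau$. By Markov's inequality, $S$ fails to be selected under this law with probability at most $4\lambda K\le1/2$. Each term of (6) is therefore at least $e^v/2$. ■

### 2.3 Tilted Gibbs Measures

We use three published facts about a random vector $\xi\in\mathbb R^D$ with a log-concave density. Isotropic means centred with identity covariance, and $G$ is an independent standard Gaussian vector.

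- **Borell [3].** If $g$ is a sum of absolute values of affine functions, then $(Eg(\xi)^q)^{1/q}\le Cq\,Eg(\xi)$ for $q\ge1$.
- **E. Milman [13].** If $\xi$ is symmetric and isotropic, then $E_G(E_\xi|G^T\xi|^D)^{1/D}\le CD\ln^2(2D)$. This is his mean-width bound for the $L_p$-centroid body at $p=D$.
- **Klartag [12].** If $\xi$ is isotropic and $\varphi$ is smooth, then $\operatorname{Var}\varphi(\xi)\le C\ln(2D)\,E|\nabla\varphi(\xi)|_2^2$.

**Proposition 1 (Properties of Gibbs Measures)** *Let $\Phi$ be convex and continuous on a convex body $\mathcal C\subset\mathbb R^D$. Let $\rho\propto e^{-\Phi}$ be the corresponding probability measure on $\mathcal C$, with covariance $\Sigma$.*

1. *$E_\rho\Phi\le\min\Phi+D$.*
2. *With $\mathcal K=\{\Phi\le\min\Phi+D\}$,*
$$E\sup_{\theta,\theta'\in\mathcal K}|G^T\Sigma^{-1/2}(\theta-\theta')|\le CD\ln^2(2D).$$
3. *Let $g$ be a sum of absolute values of affine functions, with $\epsilon=E_\rho(1\wedge g)\le c$. Let $\rho'\propto e^{-U}\rho$, where $|U|\le3g$, and let $\Sigma'$ be its covariance. Then*
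$$\|g\|_{L^2(\rho)}+\Big\|\frac{d\rho'}{d\rho}-1\Big\|_{L^2(\rho)}\le C\epsilon,\qquad\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\le C\epsilon\sqrt{\ln(2D)}.$$

Proof: We may assume $\min\Phi=0$. For statement 1, place a minimizer at the origin. By convexity,

$$s^D\int_{\mathcal C}e^{-s\Phi}=\int_{s\mathcal C}e^{-s\Phi(y/s)}\,dy$$

is nondecreasing in $s>0$. Differentiating its logarithm at $s=1$ gives the claim (compare [11]).

For the other statements, make $\rho$ isotropic by an affine change of variables, and let $\xi,\xi'\sim\rho$ be independent. For $\theta\in\mathcal K$ we have $\Phi((\theta+\xi)/2)\le D/2+\Phi(\xi)$. So the density of $(\theta+\xi)/2$ is at most $(2\sqrt e)^D$ times that of $\rho$. Writing $\theta=2\cdot\frac{\theta+\xi}2-\xi$ and using Jensen's inequality, we obtain for every vector $b$

$$|b^T\theta|\le(4\sqrt e+1)\|b^T\xi\|_{L^D}\le8\|b^T(\xi-\xi')\|_{L^D}.$$

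Milman's bound for $(\xi-\xi')/\sqrt2$ gives statement 2.

For statement 3, Cauchy–Schwarz and Borell's inequality give

$$(E_\rho g)^2\le\epsilon\,E_\rho(g+g^2)\le\epsilon\big(E_\rho g+C(E_\rho g)^2\big).$$

Thus $E_\rho g\le2\epsilon$ and $\|g\|_{L^q}\le Cq\epsilon$. Expanding the exponential gives $\|e^{3g}-1\|_{L^2}\le C\epsilon$. Hence $\phi=d\rho'/d\rho-1$ has $L^2$ norm at most $C\epsilon$. The mean $m$ of $\rho'$ satisfies $|m|_2\le\|\phi\|_{L^2}$. For symmetric $A$ with $\|A\|_F=1$,

$$\operatorname{tr}\big(A(\Sigma'-I)\big)=\operatorname{Cov}\big(\phi(\xi),\xi^TA\xi\big)-m^TAm.$$

Klartag's bound gives $\operatorname{Var}(\xi^TA\xi)\le C\ln(2D)$, and Cauchy–Schwarz completes the proof. ■

The next lemma is the central step. Each subset samples parameters of low empirical risk at a sequence of temperatures, and is charged for the thresholds that these parameters cross. The random tilts of two conflicting subsets can be coupled so that each subset is pushed towards the other's side of the thresholds. One of the two must then be charged.

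**Lemma 3 (Orientations for Convex Losses)** *Let $N=2n$, $D\le n$ and $V\ge D$. Suppose that*

$$\sum_{k=1}^N\big[\psi_k(x_k^T\theta+\delta)-\psi_k(x_k^T\theta-\delta)\big]\le V\qquad\forall\theta. \tag{7}$$

*Let $\mathcal A$ be a family of sets satisfying (3) with its last term replaced by $V$. Suppose each $S\in\mathcal A$ has a vector $\theta^S$ and numbers $\psi_k^S\in\partial\ell_k(x_k^T\theta^S)$, $1\le k\le N$, with $\sum_{k\in S}\psi_k^Sx_k=0$. Assume either (a) that $|x_k^T\theta^S|\le R$ for all $k$ and $S$, or (b) that case (b) of Definition 2 holds. Then each of the choices*

$$w_k^S=(f_k\psi_k^S)_+\qquad\text{and}\qquad w_k^S=-|f_k\psi_k^S|$$

*has an orientation of cost $C\Lambda^4V$.*

Proof: *Step 1: the first choice.* Given a conflict, put $\Delta_k=x_k^T(\theta^{S'}-\theta^S)$. The two estimating equations give

$$0=\sum_{k\in S\cap S'}(\psi_k^{S'}-\psi_k^S)\Delta_k+\sum_{j\in S'\setminus S}\psi_j^{S'}\Delta_j-\sum_{j\in S\setminus S'}\psi_j^S\Delta_j.$$

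The first sum is nonnegative by convexity. For $j\in S\setminus S'$ we have $f_j\psi_j^S>\tau_j>(f_j\psi_j^{S'})_+$. Hence $\psi_j^S\Delta_j\le0$, with equality only if $\Delta_j=0$. Likewise $\psi_j^{S'}\Delta_j\ge0$ for $j\in S'\setminus S$, with the same equality case.

So $\Delta_j=0$ throughout $S\triangle S'$, and therefore $\tau_j\in f_j\,\partial\ell_j(x_j^T\theta^S)$. The indicators of the intervals $f_k\,\partial\ell_k(x_k^T\theta^S)$ thus form an orientation. Its cost is at most $V$ by (7). The remaining steps concern the second choice.

*Step 2: annealing.* Let $\mathcal C$ be a closed ball around the origin containing every $\theta^S$. In case (a), intersect it with $\{\max_k|x_k^T\theta|\le R\}$. Put

$$F_S(\theta)=\sum_{k\in S}\big[\ell_k(x_k^T\theta)-\ell_k(x_k^T\theta^S)\big]\ge0,$$

$$M=\lceil C_1\Lambda\rceil,\qquad\kappa=\frac{c_1}{M\ln^2(2D)},\qquad\beta_i=\frac{2^{i-M}}{\delta}\quad(0\le i\le M).$$

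The absolute constant $c_1$ is fixed in this step, and $C_1$ in Step 6.

For each $S$, define random tilts $b_i$, starting from $b_0=0$. Given $b_i$, let

$$\rho_i\propto\exp\big(-\beta_i(F_S(\theta)-b_i^T\theta)\big)\ \text{ on }\mathcal C,\qquad b_{i+1}\sim\mathcal N\big(0,\ \kappa^2\beta_i^{-2}\Sigma_i^{-1}\big),$$

where $\Sigma_i$ is the covariance of $\rho_i$. Call $b_i$ *admissible* if $\beta_i|b_i^T(\theta-\theta^S)|\le D/8$ on the set $\mathcal K_i=\{\theta\in\mathcal C:\beta_iF_S(\theta)\le D/4\}$.

Suppose $b_i$ is admissible. Convexity along segments from $\theta^S$ gives $|b_i^T(\theta-\theta^S)|\le F_S(\theta)/2$ on $\mathcal C\setminus\mathcal K_i$. So $\Phi=\beta_i(F_S-b_i^T(\theta-\theta^S))$ satisfies $\Phi\ge\beta_iF_S/2-D/8$ and $-D/8\le\min\Phi\le0$. Proposition 1.1 yields

$$\beta_iE_{\rho_i}F_S\le3D. \tag{8}$$

Moreover, $\mathcal K_{i+1}\subset\mathcal K_i\subset\{\Phi\le\min\Phi+D\}$. By Proposition 1.2 and Markov's inequality, $b_{i+1}$ is inadmissible with conditional probability at most $C\kappa\ln^2(2D)$. Fix $c_1$ so small that all tilts are admissible with probability at least $7/8$.

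*Step 3: the weights and their cost.* For $\gamma\in[-1,1]$, let $o_k^S(\gamma,\theta)$ be the length of the set

$$\big\{h\ge0:\ \psi_k^S<\gamma\le\psi_k(x_k^T\theta-h)\ \text{ or }\ \psi_k(x_k^T\theta+h)\le\gamma<\psi_k^S\big\}.$$

This set is empty or an interval starting at zero. Its length measures how far $\theta$ overshoots the score level $\gamma$, as seen from $\theta^S$. If $\gamma\in\partial\ell_k(T)$, then

$$o_k^S(\gamma,\theta)\ge\begin{cases}(x_k^T\theta-T)_+&\text{if }\gamma>\psi_k^S,\\ (T-x_k^T\theta)_+&\text{if }\gamma<\psi_k^S.\end{cases} \tag{9}$$

Put $d_k(h)=(\psi_k(x_k^T\theta-h)-\psi_k^S)_++(\psi_k^S-\psi_k(x_k^T\theta+h))_+$. By (7), $\sum_k|\psi_k^S-\psi_k(x_k^T\theta^S)|\le V$. Two applications of (3) therefore give $\sum_kd_k(h)\le4\sum_{k\in S}d_k(h)+CV$. Also,

$$\int_0^\infty d_k(h)\,dh=\ell_k(x_k^T\theta)-\ell_k(x_k^T\theta^S)-\psi_k^Sx_k^T(\theta-\theta^S),$$

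and these integrals sum over $k\in S$ to $F_S(\theta)$. By Fubini's theorem, for every $\beta>0$,

$$\sum_k\int_{-1}^1\big(1\wedge\beta o_k^S(\gamma,\theta)\big)\,d\gamma=\beta\int_0^{1/\beta}\sum_kd_k(h)\,dh\le4\beta F_S(\theta)+CV. \tag{10}$$

Let $\bar\theta$ be the mean of $\rho_M$. With $C_2$ to be fixed in Step 6, define for $|\gamma|\le1$

$$\begin{aligned}\tilde\pi_k^S(\gamma)={}&\frac{C_2}{\kappa}\sum_{i=0}^ME\Big[\mathbf 1(b_i\text{ admissible})\,E_{\rho_i}\big(1\wedge\beta_io_k^S(\gamma,\theta)\big)\Big]\\&+2P\big(\psi_k(x_k^T\bar\theta-\delta)\le\gamma\le\psi_k(x_k^T\bar\theta+\delta)\big)+\mathbf 1\big(|\gamma|\ge1-\tfrac1n\big),\end{aligned} \tag{11}$$

and let $\tilde\pi_k^S$ vanish elsewhere. Set $\pi_k^S(\tau)=\tilde\pi_k^S(\tau/f_k)+\tilde\pi_k^S(-\tau/f_k)$, or zero if $f_k=0$. By (7), (8) and (10), the cost is at most $CMV/\kappa\le C\Lambda^4V$. It remains to verify (5).

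*Step 4: the coupling.* Fix a conflict, and put $J=S\triangle S'$. For $j\in S\setminus S'$ we have

$$|\psi_j^S|<|\tau_j/f_j|<|\psi_j^{S'}|,$$

and symmetrically for $j\in S'\setminus S$. So one of the levels $\pm\tau_j/f_j$, call it $\gamma_j$, lies strictly between $\psi_j^S$ and $\psi_j^{S'}$. We may assume $|\gamma_j|<1-1/n$ for all $j\in J$, since otherwise the last term of (11) gives (5).

Choose $T_j$ between $x_j^T\theta^S$ and $x_j^T\theta^{S'}$ with $\gamma_j\in\partial\ell_j(T_j)$. Put $s_j=\operatorname{sign}(\psi_j^{S'}-\psi_j^S)$ and

$$g_\pm(\theta)=\sum_{j\in J}\big(\pm s_j(x_j^T\theta-T_j)\big)_+,\qquad g=g_++g_-,\qquad a=\sum_{j\in J}s_jx_j.$$

Then $g_+-g_-$ equals $a^T\theta$ up to a constant. As the losses are 1-Lipschitz, $|F_{S'}-F_S-c_0|\le g$ for some real number $c_0$.

Run the processes of Step 2 for $S$ and $S'$ together, with primes marking the second. Let $\mathcal E_i$ be the event that, for $1\le l\le i$, both $b_l$ and $b'_l$ are admissible and $b_l=b'_l+2a$. On $\mathcal E_i$, couple $b_{i+1}$ and $b'_{i+1}+2a$ maximally. Otherwise draw the new tilts independently. Each process keeps its own law. Define

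$$P_i=\sum_{j\in J}\sum_\pm E_{\rho_i}\big(1\wedge\beta_io_j^S(\pm\gamma_j,\theta)\big),\qquad\epsilon_i=\min\big\{E_{\rho_i}(1\wedge\beta_ig),\ E_{\rho_i'}(1\wedge\beta_ig)\big\},$$

and define $P'_i$ from $S'$ in the same way. By (9),

$$E_{\rho_i}(1\wedge\beta_ig_+)\le P_i,\qquad E_{\rho'_i}(1\wedge\beta_ig_-)\le P'_i.$$

On $\mathcal E_i$ with $i\ge1$, we have $d\rho'_i/d\rho_i=e^{-\beta_iU}/Q$, where $Q$ is the normalizing constant and

$$U=F_{S'}-F_S-c_0+2(g_+-g_-),\qquad-3g_-\le U\le3g_+.$$

If $Q\le1$, this density is at least $e^{-3}$ on $\{\beta_ig_+\le1\}$. The complement of that set has $\rho_i$-measure at most $P_i$. Hence $E_{\rho_i}(1\wedge\beta_ig_-)\le P_i+e^3P'_i$. If $Q\ge1$, the same argument applies with the two processes exchanged. In either case,

$$\epsilon_i\le C(P_i+P'_i)\qquad\text{on }\mathcal E_i,\quad i\ge1. \tag{12}$$

*Step 5: the initial temperature.* We claim that

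$$\epsilon_0\le C(P_0+P'_0+\beta_0NR). \tag{13}$$

In case (a) this holds because $g\le2NR$ on $\mathcal C$.

In case (b), write $g=g_1+g_2$, where $g_1$ is the sum over $S\setminus S'$ and $g_2$ the sum over $S'\setminus S$. For $j\in S\setminus S'$, the levels $\pm\gamma_j$ lie on opposite sides of $\psi_j^S$. Both are subgradients of $\ell_j$, and only at points of $[t_{z_j},t_{z_j}+R]$. So (9) gives

$$|x_j^T\theta-T_j|\le R+o_j^S(\gamma_j,\theta)+o_j^S(-\gamma_j,\theta).$$

Consequently $\eta_1=E_{\rho_0}(1\wedge\beta_0g_1)\le P_0+\beta_0NR$. Likewise $\eta_2=E_{\rho'_0}(1\wedge\beta_0g_2)\le P'_0+\beta_0NR$.

Let $\bar\rho\propto\exp(-\beta_0\sum_{k\in S\cap S'}\ell_k(x_k^T\theta))$ on $\mathcal C$. By Proposition 1.3, its total variation distances from $\rho_0$ and $\rho'_0$ are at most $C\eta_1$ and $C\eta_2$; either bound is trivial if its $\eta$ exceeds $c$. Hence $E_{\rho_0}(1\wedge\beta_0g)\le C(\eta_1+\eta_2)$, which proves (13).

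*Step 6: conclusion.* Pinsker's inequality, applied to the covariances and the means separately, shows that for $s>0$

$$\operatorname{TV}\big(\mathcal N(0,s^2\Sigma^{-1}),\,\mathcal N(2a,s^2\Sigma'^{-1})\big)\le C\Big(\frac{\sqrt{a^T\Sigma a}}s+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\Big).$$

Work on $\mathcal E_i$, and suppose by symmetry that $\rho_i$ attains the minimum defining $\epsilon_i$. We have $\beta_i\sqrt{a^T\Sigma_ia}\le\|\beta_ig\|_{L^2(\rho_i)}$. Up to an additive constant, the logarithm of $d\rho'_i/d\rho_i$ is bounded in absolute value by $3\beta_ig$, also for $i=0$. Proposition 1.3 and the choice $s=\kappa/\beta_i$ therefore give

$$P\big(b_{i+1}\ne b'_{i+1}+2a\mid\text{the past}\big)\le C\epsilon_i/\kappa\qquad\text{on }\mathcal E_i. \tag{14}$$

This bound is trivial when $\epsilon_i>c$.

Suppose next that $\mathcal E_M$ holds and $\epsilon_M\le c$, with $c$ small enough. Since $\beta_M=1/\delta$, Proposition 1.3 and Jensen's inequality give $g(\bar\theta)<\delta$ or $g(\bar\theta')<\delta$. Fix any $j\in J$. The event in the second term of (11), with $k=j$ and $\gamma=\gamma_j$, then occurs for $S$ or for $S'$. Write $q$ and $q'$ for the probabilities of these two events.

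At least one of the following occurs: a tilt is inadmissible; the coupling fails; $\mathcal E_M$ holds with $\epsilon_M>c$; or one of the two events just described takes place. The first has probability at most $1/4$. By (12)–(14) and Markov's inequality,

$$1\le\frac14+\frac{C\beta_0NR}\kappa+\frac C\kappa\sum_{i=0}^ME\big[\mathbf 1_{\mathcal E_i}(P_i+P'_i)\big]+q+q'.$$

Now $\beta_0NR=2^{1-M}e^\Lambda$ and $\ln(2D)\le2\Lambda$. A large enough absolute constant $C_1$ thus makes the second term at most $1/4$. The remaining terms sum to at least $1/2$. With $C_2=2C$, comparison with (11) gives (5). ■

### 2.4 Fast Convergence

The three lemmas combine to give the main result. It places no moment condition on $X$ or on the response.

**Theorem 1 (Fast Convergence of Empirical Z-estimators)** *Let the loss be convex and $L$-Lipschitz. Let $\delta$ be a resolution and $R$ a range for $\Theta$. For $0<\alpha<1$, put*

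$$\nu=\sqrt{\frac{\ln(n/\alpha)}n}+\frac{D\Lambda^5\ln(n/\alpha)}n.$$

*Fix a measurable function $f$ with $|f|\le1$. With probability at least $1-\alpha$, every empirical Z-estimator $\hat\theta_n\in\Theta$, with any choice of its multipliers, satisfies*

$$\left|E_Z\big[f(Z)\,\psi(\hat\theta_n^TX;Z)\big]-\frac1n\sum_{i=1}^nf(Z_i)\hat\psi_i\right|\le CL\nu. \tag{15}$$

Proof: Take $L=1$, $N=2n$ and $v=C_3\ln(n/\alpha)$. We may assume $D\le n$ and $v\le n$, since otherwise (15) is trivial. We use one observation twice: for even $m$, a uniformly random subset of $m$ points has size $m/2$ with probability at least $1/(m+1)$. By exchangeability, a probability bound for uniformly random subsets therefore transfers to a fixed half of an iid sample, at the price of a factor $m+1$.

Extend the sample to iid points $Z_1,\dots,Z_N$, and put $f_k=f(Z_k)$ and $V=C(D\ln n+v)$. We first verify (7). If it fails at some $\theta$, draw $N$ further points. By (2) and Markov's inequality, their corresponding sum at $\theta$ is at most $4$ with probability at least $1/2$. When the constant in $V$ is large enough, these new points then violate (3) as a subset of all $2N$ points. Hence (7) fails with probability at most $4(2N+1)e^{-v}$.

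Fix $N$ points satisfying (7), with covariates in the support of $X$. Call $S$ *bad* if it has an empirical Z-estimator $\theta^S\in\Theta$ with

$$\sum_{k=1}^N\sigma_k^Sf_k\psi_k^S>\Gamma:=C\big(\sqrt{nv}+D\Lambda^5v\big).$$

Here $\psi_k^S$ is the multiplier for $k\in S$, and $\psi_k(x_k^T\theta^S)$ otherwise. Fix one such estimator for each bad set. Discard the sets that violate Lemma 1, a proportion of at most $2e^{-v}$.

If $v>D\ln n$, then (4) and (7) show that no bad set remains. If $v\le D\ln n$, use the identity

$$f_k\psi_k^S=2(f_k\psi_k^S)_+-|f_k\psi_k^S|.$$

Every remaining bad set has $\sum_k\sigma_k^Sw_k^S>\Gamma/3$ for one of the two choices in Lemma 3. Both choices have orientations of cost $CD\Lambda^5$. By Lemma 2, each accounts for a proportion of at most $2e^{-v}$. In total, at most a proportion $6e^{-v}$ of all sets is bad.

Finally, suppose that some estimator in $\Theta$ for $Z_1,\dots,Z_n$ has

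$$\sum_{i=1}^nf(Z_i)\hat\psi_i-nE_Z\big[f(Z)\psi(\hat\theta_n^TX;Z)\big]>\Gamma+\sqrt{2n}.$$

By Chebyshev's inequality for $Z_{n+1},\dots,Z_N$, the set $\{1,\dots,n\}$ is then bad with conditional probability at least $1/2$. The displayed event thus has probability at most $Cne^{-v}$. Applying this to $f$ and $-f$, with $C_3$ large enough, proves (15). ■

**Corollary 1 (Expected Risk Score)** *In the setting of Theorem 1, each of the following holds with probability at least $1-\alpha$ for all empirical Z-estimators in $\Theta$.*

1. *If $|X|_\infty\le B$ almost surely, then $|r(\hat\theta_n)|_\infty\le CLB\nu$.*
2. *If $|X|_2\le B$ almost surely, then $|r(\hat\theta_n)|_2\le CLB\nu\sqrt{\ln n}$.*

Proof: Again assume $D\le n$. For statement 1, apply (15) at level $\alpha/D$ to each coordinate of $X/B$. The empirical sum vanishes by Definition 1.

For statement 2, let $\zeta$ be a vector of independent random signs, and put $b=\sqrt{2\ln n}$. Let $f_\zeta$ be $\zeta^TX/(Bb)$ clipped to $[-1,1]$. Hoeffding's inequality gives $E_\zeta(|\zeta^Tx|-Bb)_+\le2B/n$ whenever $|x|_2\le B$.

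Fix a sample and an estimator. By Markov's inequality, with probability at least $15/16$ over $\zeta$, the number $|\zeta^Tr(\hat\theta_n)|$ is at most $64LB/n$ plus $Bb$ times the left side of (15) for $f_\zeta$. By the Paley–Zygmund inequality, it is at least $|r(\hat\theta_n)|_2/2$ with probability at least $3/16$. A sample that violates statement 2 therefore violates (15) for at least one eighth of all $\zeta$. Theorem 1 at level $\alpha/8$ and Fubini's theorem finish the proof. ■

This sharpens the consistency theorem of [14] for exact roots. Suppose, as there, that the root $\theta_*$ of $r$ is separated, and write

$$\inf_{|\theta-\theta_*|_\infty>\epsilon}|r(\theta)|_\infty=sLB>0.$$

By Corollary 1, with probability at least $1-\alpha$, all empirical Z-estimators in $\Theta$ lie within $\epsilon$ of $\theta_*$ once $C\nu<s$. Up to logarithms this takes $1/s^2+D/s$ samples, whereas uniform convergence asks for $D/s^2$.

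## 3 LOWER BOUNDS

Both terms of (1) are needed for every nonconstant even differentiable loss of the kind considered here. It is also necessary to solve the estimating equations exactly.

**Proposition 2 (Sharpness)** *Consider the regression loss $\ell(t-y)$, where $\ell$ is even, convex and differentiable and $\psi=\ell'$ has supremum $0<L<\infty$. Let $n\ge4D$.*

1. *There is a distribution with $|X|_\infty\le1$ under which empirical Z-estimators exist and*
$$E\inf_{\hat\theta_n}|r(\hat\theta_n)|_\infty\ge cL\Big(\frac1{\sqrt n}+\frac Dn\Big),$$
*where the infimum is over all empirical Z-estimators.*
2. *Let $D\ge C$ and $0<\epsilon\le1$. There is a distribution with $|X|_\infty\le1$ and an estimator $\tilde\theta_n$ whose empirical risk score has maximum norm at most $\epsilon L$, while $E|r(\tilde\theta_n)|_\infty\ge cL\sqrt{D/n}$.*

Proof: Empirical minimizers exist because $\ell$ is coercive. Let $e_1,\dots,e_D$ be the unit vectors and $r_1$ the first coordinate of $r$. For statement 1 it suffices to give one distribution for each term.

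First let $X=e_1$ and $Y=\pm y_0$ with equal probabilities, where $\psi(y_0)\ge L/2$. Let $n_\pm$ be the counts of the two responses. At a root, the scores $p_\pm=\psi(\hat\theta_n^Te_1\mp y_0)$ satisfy $n_+p_++n_-p_-=0$. Hence $p_+\le0\le p_-$, and one of them has modulus at least $L/2$. It follows that

$$|r_1(\hat\theta_n)|=\frac{|n_+-n_-|\,(p_--p_+)}{2n}\ge\frac{L\,|n_+-n_-|}{4n}.$$

The expectation of the right side is at least $cL/\sqrt n$.

Next put $a_1=e_1$, $a_j=e_1+e_j$ for $j\ge2$, and $\eta=1/(100n)$. For each $j$, let $(X,Y)$ be the *large* point $(a_j,y_0)$ with probability $1/n$, and the *small* point $(\eta a_j,0)$ with probability $1/D-1/n$. Let $n_j$ and $n'_j$ be their counts. The $a_j$ are linearly independent, so a root with $\mu_j=a_j^T\hat\theta_n$ satisfies

$$n_j\psi(\mu_j-y_0)+\eta\,n'_j\psi(\eta\mu_j)=0\qquad\forall j.$$

If $n_j\ge1$, then $\psi(\mu_j-y_0)\le n\eta L$. If $n_j=0<n'_j$, then $\eta\mu_j$ lies in the bounded zero set of $\psi$, so $\psi(\mu_j-y_0)\le-L/2$ provided $y_0$ is large enough. Furthermore, $P(n_j=0)\ge1/4$ and $P(n_j=n'_j=0)\le e^{-4}$. The small points contribute at most $\eta L$ to $r_1$. Therefore

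$$E\sup_{\hat\theta_n}r_1(\hat\theta_n)\le\frac{LD}n\Big(-\frac18+\frac32e^{-4}+\frac1{100}\Big)+\eta L\le-\frac{LD}{16n}.$$

For statement 2, let $Y=0$. Let $X=e_1$ with probability $3/4$, and $X=e_1+\epsilon e_j$ with probability $q=1/(4(D-1))$ for each $j\ge2$. Denote the counts by $n_1,\dots,n_D$. If $n_1\ge n/2$, choose $\tilde\theta_n$ so that the scores at these $D$ points are

$$p_j=\tfrac L2\operatorname{sign}(n_j-nq)\quad(j\ge2),\qquad p_1=-\frac1{n_1}\sum_{j\ge2}n_jp_j.$$

This is possible because the points are linearly independent and $\psi$ takes every value in $(-L,L)$. Otherwise, which has probability at most $e^{-n/8}$, put $\tilde\theta_n=0$. In both cases the empirical score has first coordinate zero, and its other coordinates are bounded by $\epsilon L$. On $\{n_1\ge n/2\}$,

$$-n\,r_1(\tilde\theta_n)=\frac L2\sum_{j\ge2}|n_j-nq|+p_1\Big(n_1-\frac{3n}4\Big).$$

Since $nq\ge1$, we have $E|n_j-nq|\ge c\sqrt{nq}$. Thus $E|r_1(\tilde\theta_n)|\ge cL\sqrt{D/n}-L/\sqrt n-Le^{-n/8}$, which proves the claim for $D\ge C$. ■

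The last example also shows that the uniform deviation between the empirical and the expected score can be of order $\sqrt{D/n}$. No sharper uniform convergence bound could therefore yield Theorem 1.

## 4 CONCLUSION

For convex Lipschitz losses, the expected risk score of an empirical Z-estimator converges at rate $1/\sqrt n+D/n$, and this is sharp up to logarithmic factors. For even regression losses with a Hölder continuous score that saturates at a polynomial rate, the result holds for every distribution of bounded covariates and arbitrary responses, over the whole parameter space. Other losses incur a logarithmic dependence on the size of the fitted values, and losses with kinks need the weak continuity condition (2). We have not optimized the logarithmic factors, and we do not know whether the dependence on $\ln(R/\delta)$ can be removed.

## References

1. F. Areces, J.C. Duchi, and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.
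2. Y. Bai, S. Mei, H. Wang, and C. Xiong. Understanding the under-coverage bias in uncertainty estimation. *Advances in Neural Information Processing Systems*, 34, 2021.
3. C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.
4. G. Brown, M. Gaboardi, A. Smith, J. Ullman, and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. *Advances in Neural Information Processing Systems*, 34, 2021.
5. K. Chaudhuri, C. Monteleoni, and A.D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12:1069–1109, 2011.
6. X. Chen, O. Fu, J. Tu, and Y. Zhang. Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534, 2026.
7. J.C. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.
8. D.J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *Advances in Neural Information Processing Systems*, 31, 2018.
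9. I. Gibbs, J.J. Cherian, and E.J. Candès. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.
10. D. Haussler, N. Littlestone, and M.K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.
11. A.T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31:253–266, 2006.
12. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4, 2023.
13. E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *International Mathematics Research Notices*, 2015(11):3408–3423, 2015.
14. K. Pelckmans, J. De Brabanter, J.A.K. Suykens, and B. De Moor. Risk scores, empirical Z-estimators and its application to censored regression. ESAT, K.U.Leuven.
15. F. Ruan. On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289, 2024.
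16. V.N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
17. S. Zuyev. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, 31:355–366, 1999.
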